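\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Hypothesis Transfer in Bandits with Sources of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study linear contextual bandits with $K$ arms, dimension $d$ and horizon $n$, given a source model at an unknown distance $U$ from the target. The regret bound of weighted LinUCB requires knowledge of $U$ and is at best linear in $n$ in high dimension. We give a polynomial-time algorithm that does not know $U$ and has regret $\tilde O(\min\{K\sqrt n+(KU^2n^3)^{1/4},\sqrt{dn}\})$ on every fixed context sequence. Up to logarithms and the term $K\sqrt n$, this is the best rate possible when $U$ is known. The same bound holds for the closest of $M$ sources, at a cost polylogarithmic in $M$. For fixed $K$, we also determine up to logarithms the whole trade-off between the regret under an exact source and the regret at every other distance. We do so for both oblivious and adaptive contexts. For the latter, not knowing $U$ has a polynomial cost.
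\keywords{Contextual Bandits \and Transfer Learning \and Adaptivity \and Lower Bounds.}
\end{abstract}

\section{Introduction}
A linear contextual bandit repeatedly chooses among arms whose mean rewards are linear in observed context vectors. Learning the parameter $\theta^*\in\mathbb R^d$ from scratch costs regret $\tilde O(d\sqrt n)$ with LinUCB \cite{abbasi}, and $\tilde O(\sqrt{dn})$ with finitely many arms and contexts fixed in advance \cite{chu,li}. Both bounds are vacuous when $d\ge n$. This is the cold-start situation, in which a parameter $\theta_S$ learned on an earlier task should be most useful.

Bilaj, Dhouib and Maghsudi \cite{bilaj} combine such a source with LinUCB. Write $U=\|\theta^*-\theta_S\|$, and let $R_T$ be the regret bound without transfer. Their Theorem~1 bounds the regret, with high probability, by
\begin{equation}\label{old}
U\sqrt{8md\log\big(1+\tfrac{m}{d\lambda}\big)(\lambda+m)}+R_T(n)-R_T(m),
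\end{equation}
where $m=\min(\kappa,n)$ and $\kappa$ is of order $d/U^2$ for small $U$. This bound has two limitations. First, it is at least of order $\min\{Un,R_T(n)\}$, so it does not improve on the better of following the source and ignoring it. Second, its proof uses the confidence radius $U\sqrt{\lambda+t}$ at time $t$, which requires knowing $U$.

No estimate of $U$ can remove the second limitation while preserving \eqref{old}. Take the arms $e_1,e_2$ and $\theta_S=e_1/2$. Since \eqref{old} vanishes at $U=0$, the learner must then avoid $e_2$ with high probability. It avoids $e_2$ with the same probability when $\theta^*=\theta_S+\frac34e_2$, and loses $n/4$. A learner that does not know $U$ must therefore spend some regret $B$ on checking even an exact source.

We determine what this budget buys. For fixed $K$ and $1\le B\le\sqrt n$, the optimal regret, attained simultaneously for all $U$, is up to logarithms
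\begin{align}
&B+n\min\{U,\ (U/B)^{1/2},\ \sqrt d/B\}&&\text{for oblivious contexts},\label{fr1}\\
&B+n\min\{U,\ (U^2/B)^{1/3},\ d/B\}&&\text{for adaptive contexts}.\label{fr2}
\end{align}
At $B=\sqrt n$, expression \eqref{fr1} is $\sqrt n$ plus the minimax regret for known $U$. It is sublinear in every dimension and never exceeds the order of the optimal regret without transfer. In high dimension, \eqref{fr1} grows like $U^{1/2}n^{3/4}$ and \eqref{fr2} like $U^{2/3}n^{5/6}$.

Section~\ref{related} reviews earlier work and Section~\ref{problem} fixes the model. Section~\ref{single} gives the algorithm for one source, with upper and lower bounds. Section~\ref{multi} treats several sources and adaptive contexts. The appendix contains all proofs.

\section{Related Work}\label{related}
\subsubsection{Transfer for Bandits}
Ridge regression biased towards a source is analyzed in \cite{cella,bilaj}. Moradipari et al.\ \cite{moradipari} handle $M$ balls of known radii with logarithmic dependence on $M$. These bounds depend on the dimension. Closest in aim are Cutkosky et al.\ \cite{cutkosky}, who use $M$ action hints of unknown quality. They obtain regret $\tilde O(M^{2/3}\sqrt n)$ against the best hint and $\tilde O(d\sqrt n)$ overall, but rely on the action set being a fixed ball. Lattimore \cite{pareto} determines the cost of favoring one of $K$ fixed arms. We allow arbitrary changing contexts and describe the regret at every distance $U$.

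\subsubsection{Dimension-Free Rates and Model Selection}
For a known norm bound, Abe and Long \cite{abe} prove an upper bound $O(K^{1/2}n^{3/4})$ and a lower bound $\Omega(K^{1/4}n^{3/4})$. SquareCB \cite{squarecb}, centered at the source and tuned with $U$, has leading term $(KU)^{1/2}n^{3/4}$. Our leading term is smaller by $K^{1/4}$ and needs no knowledge of $U$. Adaptation to an unknown dimension \cite{fkl} or norm \cite{ghosh} has been obtained for stochastic contexts under eigenvalue conditions, which we do not assume. For general policy classes, adaptation has a polynomial cost \cite{marinov}. Jin \cite{jin} shows that adaptive contexts increase the minimax regret without transfer when there are many arms. The separation between \eqref{fr1} and \eqref{fr2} already occurs with two.

We borrow several ideas. Splitting the data into levels to obtain independence is due to Auer \cite{auer}, and geometrically distributed levels appear in \cite{lykouris}. Testing a model with fewer samples than are needed to learn it comes from \cite{kong}, and was brought to bandits in \cite{fkl}. Section~\ref{expw} combines EXP4 \cite{exp4}, implicit exploration \cite{neu} and Catoni's influence function \cite{catoni}. Covariates adapted to the running estimate appear in regression lower bounds \cite{adaptive}.

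\section{Problem Formulation}\label{problem}
Let $n,K\ge2$. In round $t\le n$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, chooses $a_t$ and receives $r_t=x_{t,a_t}^\top\theta^*+\eps_t$. The noises are independent, centered and $1$-subgaussian. Their variances are unknown and may differ. The learner knows $n$ and sources $\theta_1,\dots,\theta_M$, and we write $\theta_S=\theta_1$ when $M=1$. All contexts and parameters have Euclidean norm at most one. We define
\[
U=\min_j\|\theta^*-\theta_j\|,\qquad
R(n)=\E\sum_{t=1}^n\Big(\max_ax_{t,a}^\top\theta^*-x_{t,a_t}^\top\theta^*\Big).
\]
The learner knows neither $U$ nor the minimizing index $j^*$.

Contexts are \emph{oblivious} if they form an arbitrary sequence fixed in advance. This includes a fixed arm set, as in \cite{bilaj}. They are \emph{adaptive} if they may depend on past actions and rewards.

We fix any \emph{target-only policy} with a known bound $R_T(n)$ on its expected regret over all oblivious instances. LinUCB is one choice. By \cite[Theorem~1]{li}, another choice achieves
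\begin{equation}\label{sup}
R_T(n)=O\big(\sqrt{dn\log n\log K}\big)\cdot\mathrm{poly}(\log\log(nK)).
\end{equation}
Put $\iota=C_0\log(nKM)$ for a sufficiently large universal constant $C_0$. The letters $c,C$ denote positive universal constants, $\lesssim$ hides such a constant, and $\tilde O$ hides powers of $\iota$.

\section{Self-Testing Weighted Bandits}\label{single}
Let $M=1$. Given $N$ contexts, stored as the rows of $X$, and their rewards $r$, we use the model
\begin{equation}\label{ridge}
\hat\theta=\lambda A^{-1}\theta_S+A^{-1}X^\top r,\qquad A=\lambda I+X^\top X.
\end{equation}
The source has the matrix weight $\lambda A^{-1}$. We start with a large $\lambda$ and reduce it only when a test finds the resulting bias too large.

\subsection{Weighting Update Strategy}
The algorithm runs in epochs. An epoch with accuracy $\Delta$ uses
\[
\lambda=8+\iota/\Delta^2,\qquad \Theta=\iota+n\Delta^2/K,\qquad h=\lceil\log_2n\rceil,\qquad \tau_l=2^l\Delta .
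\]
Each level $l=1,\dots,h$ has its own data and its own estimate $\hat\theta_l$ of the form \eqref{ridge}. In round $t$ we set $S_h=\{1,\dots,K\}$ and
\begin{equation}\label{sets}
S_{l-1}=\Big\{a\in S_l:\ x_{t,a}^\top\hat\theta_l\ge\max_{a'\in S_l}x_{t,a'}^\top\hat\theta_l-\tau_l\Big\},\qquad l=h,\dots,1.
\end{equation}

A level is tested whenever it receives an observation. For its data $(X,r)$, and for $8\le\mu\le\lambda$, define
\[
P_\nu=\nu(\nu I+XX^\top)^{-1},\quad D_\mu=\mathrm{diag}(P_\lambda-P_\mu),\quad \phi_\mu=\sqrt{\min\{d,N/\mu\}},
\]
where $\mathrm{diag}$ keeps only the diagonal. With $y=r-X\theta_S$, let
\begin{equation}\label{stat}
Z_\mu=y^\top P_\lambda y-y^\top P_\mu y-y^\top P_\lambda D_\mu P_\lambda y .
\end{equation}
Since $y^\top P_\nu y=\min_w\{\|y-Xw\|^2+\nu\|w\|^2\}$, the first two terms measure how much the fit improves when the source is trusted less. The last term corrects for the improvement that noise alone would produce, without using the noise variances.

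We call $\mu\in\{8,16,32,\dots\}$ \emph{admissible} if $\max\{\mu,\phi_\mu\}\le\lambda$. An \emph{alarm} is raised if
\begin{equation}\label{alarm}
Z_\mu>12\Theta+\iota\phi_\mu\quad\text{for some admissible }\mu .
\end{equation}

\begin{algorithm}[ht]
\caption{Self-Testing Weighted Bandit}\label{alg}
\KwIn{source(s), budget $B$, target-only policy with bound $R_T(n)$}
\For{$\Delta=B/n,\ 2B/n,\ 4B/n,\dots$, until round $n$ has been played}{
\lIf{$\iota^3n\Delta>R_T(n)$}{run the target-only policy to the end and stop}
Reset all levels\;
\Repeat{an alarm is raised or round $n$ has been played}{
Compute the sets \eqref{sets}\;
Draw $l_t$ with $\Prob(l_t=l)=2^{-l}$ for $1\le l\le h$, and $\Prob(l_t=0)=2^{-h}$\;
Play a uniformly random arm of $S_{l_t}$\;
\lIf{$l_t\ge1$}{add the observation to level $l_t$ only, and test that level}
}}
\end{algorithm}

\subsection{Analysis}
Algorithm~\ref{alg} runs in polynomial time. Our main result bounds its regret.

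\begin{theorem}\label{main}
Let $M=1$ and $1\le B\le K\sqrt n$. For every $\theta^*$ and all oblivious contexts, Algorithm~\ref{alg} satisfies both
\begin{align}
R(n)&\le C\iota^4\Big(B+n\min\big\{U,\ K^{3/4}\sqrt{U/B}\big\}\Big),\label{up1}\\
R(n)&\le(1+C/\iota)R_T(n)+C\iota^3Kn\sqrt d/B.\label{up2}
\end{align}
In particular, with $B=K\sqrt n$ and the target-only policy of \eqref{sup},
\begin{equation}\label{free}
R(n)=\tilde O\Big(\min\big\{K\sqrt n+(KU^2n^3)^{1/4},\ \sqrt{dn}\big\}\Big).
\end{equation}
\end{theorem}

Bound \eqref{up1} does not involve $d$, and \eqref{up2} limits negative transfer. For example, take $K=2$ and $d=n$. For a constant $U$, \eqref{old} is at least of order $n$, whereas \eqref{free} is $\tilde O(n^{3/4})$. For $U=n^{-1/4}$ the orders are $n^{3/4}$ and $\tilde O(n^{5/8})$, with the same tuning of our algorithm.

We next show that these rates are necessary. For a given policy and standard Gaussian noise, let $\cR_{\rm ob}(U)$ be the supremum of $R(n)$ over all oblivious contexts and all $\theta^*$ with $\|\theta^*-\theta_S\|\le U$. Define $\cR_{\rm ad}(U)$ in the same way for adaptive contexts.

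\begin{theorem}\label{lower}
Let $d\ge2K$, $\|\theta_S\|=1/2$, $0<U\le1/2$ and $B>0$. Every policy satisfies the following.
\begin{enumerate}
\item[(a)] $\cR_{\rm ob}(U)\ge c\min\{Un,\ (KU^2n^3)^{1/4},\ \sqrt{dn}\}$, even if the policy knows $U$.
\item[(b)] If $\cR_{\rm ob}(0)\le B$, then $\cR_{\rm ob}(U)\ge\frac{cn}{\sqrt{\log(2n)}}\min\{U,\ \sqrt{KU/B},\ \sqrt{Kd}/B\}$.
\item[(c)] If $\cR_{\rm ad}(0)\le B$, then $\cR_{\rm ad}(U)\ge cn\min\{U,\ (KU^2/B)^{1/3},\ d/B\}$.
\end{enumerate}
\end{theorem}

Part (a) rescales the constructions of \cite{abe,chu} and is included as the benchmark for \eqref{free}. Part (b) and Theorem~\ref{main} together establish \eqref{fr1}. Part (c) shows that Theorem~\ref{main} cannot extend to adaptive contexts.

\section{Self-Testing Weighted Bandits with Multiple Sources}\label{multi}
With $M$ sources, each level keeps a set $J$ of retained sources, reset to $\{1,\dots,M\}$ at the start of an epoch. In \eqref{ridge} it replaces $\theta_S$ by $|J|^{-1}\sum_{j\in J}\theta_j$. After an observation it computes $y_j=r-X\theta_j$ and $F^j_\nu=y_j^\top P_\nu y_j$ for all $j\le M$, and picks $\hat\jmath\in\arg\min_{j\le M}F^j_\lambda$. It removes from $J$ every $j$ with $F^j_\lambda>F^{\hat\jmath}_\lambda+5\Theta$. It raises an alarm if $J$ becomes empty, or if \eqref{alarm} holds with
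\[
Z_\mu=F_\lambda^{\hat\jmath}-\min_{j\le M}F^j_\mu-y_{\hat\jmath}^\top P_\lambda D_\mu P_\lambda y_{\hat\jmath}.
\]
For $M=1$ this is the algorithm of Section~\ref{single}.

\begin{theorem}\label{many}
Let $M\ge1$ and $1\le B\le K\sqrt n$. For every $\theta^*$ and all oblivious contexts, the algorithm satisfies \eqref{up2} and
\begin{equation}\label{up3}
R(n)\le C\iota^4\Big(B+Kn/B+K^{3/4}n\sqrt{U/B}\Big).
\end{equation}
In particular, \eqref{free} holds with $U$ the distance to the closest source.
\end{theorem}

All sources are evaluated on the same observations, which is why unrelated sources cost only powers of $\log M$. The corresponding Theorem~3 of \cite{bilaj} uses the distances of the individual sources.

\subsection{Exponential Weights for Adaptive Contexts}\label{expw}
A different weighting matches Theorem~\ref{lower}(c). Regard each $\vartheta\in\mathbb R^d$ as an expert recommending $a_t(\vartheta)=\arg\max_ax_{t,a}^\top\vartheta$, with ties broken by index. Let $\eta=B/(Kn)$, $\alpha=1/(Kn)$ and $\mathcal S=\{2^{-i}:0\le i\le h\}$. Start from
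\[
\pi_1=\frac1M\sum_{j=1}^M\Big((1-\alpha)\delta_{\theta_j}+\frac{\alpha}{|\mathcal S|}\sum_{s\in\mathcal S}\mathcal N(\theta_j,s^2I)\Big).
\]
In round $t$, draw $a_t$ from $p_t(a)=\pi_t\{\vartheta:a_t(\vartheta)=a\}$. With $\psi(z)=1-z+z^2/2>0$, update
\[
\hat\ell_t(a)=\frac{(2-r_t)\mathbf 1\{a_t=a\}}{p_t(a)+5\eta},\qquad
\pi_{t+1}(d\vartheta)\propto\psi\big(\eta\hat\ell_t(a_t(\vartheta))\big)\,\pi_t(d\vartheta).
\]

\begin{theorem}\label{adapt}
For every $B\ge1$, every $\theta^*$ and all adaptive contexts, this policy satisfies
\[
R(n)\le C\iota\Big(B+\frac{Kn\log M}{B}+n\min\big\{U,\ (KU^2/B)^{1/3},\ Kd/B\big\}\Big).
\]
\end{theorem}

Together with Theorem~\ref{lower}(c), this establishes \eqref{fr2}. For one source in high dimension, the two bounds also agree in $K$.

\section{Discussion and Outlook}
With oblivious contexts, a learner can match the minimax regret for a known source distance up to logarithms and an additive $K\sqrt n$, without knowing the distance or the best source. With adaptive contexts this is impossible. For fixed $K$, \eqref{fr1} and \eqref{fr2} give the optimal trade-offs in the two cases.

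Some questions remain open. The dependence on $K$ in the oblivious trade-off is not settled: Theorem~\ref{lower}(b) shows that reaching the known-distance rate needs a budget of about $\sqrt{Kn}$, while we use $K\sqrt n$. We do not know an efficient implementation of the policy of Theorem~\ref{adapt}. Our bounds are in expectation and need finitely many arms per round, whereas \eqref{old} is a high-probability bound for any arm set. Finally, our lower bounds use changing contexts, and a fixed arm set can be easier \cite{pareto}.

\appendix
\section{Proof of Theorems \ref{main} and \ref{many}}
We work with general $M$. For the data of one level, let $\eps$ be the noise vector and put
\[
f_j=X(\theta^*-\theta_j),\quad Q^j_\nu=f_j^\top P_\nu f_j,\quad b^j=\lambda A^{-1}(\theta_j-\theta^*),\quad z=A^{-1}X^\top\eps .
\]
Then $y_j=f_j+\eps$ and $\hat\theta-\theta^*=\bar b+z$, where $\bar b=|J|^{-1}\sum_{j\in J}b^j$. Also $\|b^j\|\le\|\theta_j-\theta^*\|\le2$. The first lemma is a form of a known identity for ridge regression \cite{zhdanov}.

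\begin{lemma}\label{bias}
We have $Q^j_\nu\le\nu\|\theta^*-\theta_j\|^2$. If $x_i$ is the $i$-th context of the level and $b^j_{i-1}$ is computed from the first $i-1$ contexts, then $\sum_{i\le N}(x_i^\top b^j_{i-1})^2\le2Q^j_\lambda$.
\end{lemma}
\begin{proof}
With $v=\theta^*-\theta_j$ we have $Q_\nu^j=\nu\|v\|^2-\nu^2v^\top(\nu I+X^\top X)^{-1}v$, which gives the first claim. By the Sherman--Morrison formula, adding $x_i$ increases $Q^j_\lambda$ by $(x_i^\top b^j_{i-1})^2/(1+x_i^\top A_{i-1}^{-1}x_i)$. The denominator is at most $2$.\qed
\end{proof}

In the next three lemmas we fix an epoch and condition on the history before it. For the analysis, we continue the epoch to round $n$, ignoring alarms and skipping any update that would empty a set $J$. The continued run agrees with the real one until the first alarm.

\begin{lemma}\label{conc}
There is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold in the continued run, for all levels, rounds, arms, sources, admissible $\mu$, and $\nu$ either admissible or equal to $\lambda$:
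\begin{gather*}
|x_{t,a}^\top z|\le\Delta/2,\qquad |2f_j^\top P_\nu\eps|\le Q^j_\nu/8+\iota,\\
|2f_j^\top P_\lambda D_\mu P_\lambda\eps|\le Q^j_\lambda/8+\iota,\qquad |\eps^\top W_\mu\eps|\le\iota\phi_\mu .
\end{gather*}
Here $W_\mu=P_\lambda-P_\mu-P_\lambda D_\mu P_\lambda$.
\end{lemma}
\begin{proof}
Generate the uniform choice of arm in round $t$ from an independent variable $\xi_t$. Let $\mathcal G_l$ be generated by all $(l_t,\xi_t)$ and by the noises of the rounds with $l_t>l$. The set $S_h$ is constant, and $S_{l-1}$ is a function of $S_l$ and the data of level $l$. As the contexts are oblivious, downward induction shows that $S_l$ is $\mathcal G_l$-measurable in every round. So, given $\mathcal G_l$, the rounds and contexts of level $l$ are fixed, and its noises are independent, centered and $1$-subgaussian. We condition on $\mathcal G_l$.

The variance proxy of $x^\top z$ is $\|XA^{-1}x\|^2\le1/\lambda\le\Delta^2/\iota$. The first inequality therefore fails with probability at most $2e^{-\iota/8}$.

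The matrix $H=P_\lambda-P_\mu$ has rank at most $d$ and satisfies $0\preceq H\preceq I$ and $H\preceq XX^\top/\mu$. Hence
\[
0\preceq D_\mu\preceq I/8,\qquad \|H\|_F^2\le\mathrm{tr}\,H=\mathrm{tr}\,D_\mu\le\phi_\mu^2 .
\]
It follows that $\|P_\lambda D_\mu P_\lambda f_j\|^2\le Q_\lambda^j$, and also $\|P_\nu f_j\|^2\le Q^j_\nu$. For any vector $w$ with $\|w\|^2\le Q$,
\[
\Prob(|2w^\top\eps|>Q/8+\iota)\le2e^{-(Q/8+\iota)^2/(8Q)}\le2e^{-\iota/16}.
\]
This covers the second and third inequalities.

For the fourth, put $V=I-P_\lambda$, so that $0\le(V^2)_{ii}\le V_{ii}\le1/\lambda$. Since $H$ and $D_\mu$ have the same diagonal, $(W_\mu)_{ii}=2V_{ii}(D_\mu)_{ii}-(VD_\mu V)_{ii}$. Thus
\[
|\E\,\eps^\top W_\mu\eps|\le\sum_i|(W_\mu)_{ii}|\le3\phi_\mu^2/\lambda\le3\phi_\mu ,
\]
where the last step uses admissibility. The Hanson--Wright inequality \cite{hw} states that, for independent centered $1$-subgaussian coordinates,
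\[
\Prob(|\eps^\top W\eps-\E\,\eps^\top W\eps|>u)\le2\exp\big(-c\min\{u^2/\|W\|_F^2,\ u/\|W\|_{\rm op}\}\big).
\]
We have $\|W_\mu\|_{\rm op}\le\|W_\mu\|_F\le2\phi_\mu$. Taking $u=\iota\phi_\mu/2$ gives failure probability at most $2e^{-c\iota}$.

Since $\lambda\le8+\iota n^2$, there are at most $\iota(nKM)^{C}$ inequalities. A union bound finishes the proof for $C_0$ large enough.\qed
\end{proof}

Define $\Delta^*=\min\{U,(\iota KU^2/n)^{1/4}\}$. The next lemma shows that the test is silent once $\Delta\ge\Delta^*$, and that a silent test bounds the bias for every $\Delta$.

\begin{lemma}\label{test}
On $\mathcal E$ the following hold.
\begin{enumerate}
\item[(i)] If $\Delta\ge\Delta^*$, no alarm is raised.
\item[(ii)] If a level with $N$ observations is tested without an alarm, then every source $j$ it retains satisfies $Q_\lambda^j\lesssim\Theta+\iota\min\{\sqrt d,(NU^2)^{1/3}\}$.
\end{enumerate}
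\end{lemma}
\begin{proof}
Let $G^j_\nu=F^j_\nu-\eps^\top P_\nu\eps$ and $\hat Q=Q_\lambda^{\hat\jmath}$. Lemma~\ref{conc} and $\iota\le\Theta$ give
\begin{equation}\label{sand}
\tfrac34Q^j_\nu-\Theta\le G^j_\nu\le\tfrac54Q^j_\nu+\Theta .
\end{equation}
Since $G^{\hat\jmath}_\lambda\le G_\lambda^{j^*}$ and $Q^{j^*}_\nu\le\nu U^2$, we get
\begin{equation}\label{qhat}
\hat Q\le\tfrac53\lambda U^2+\tfrac83\Theta .
\end{equation}
Next, write $Z_\mu=G^{\hat\jmath}_\lambda-\min_jG^j_\mu-T+\eps^\top W_\mu\eps$ with $T=f_{\hat\jmath}^\top P_\lambda D_\mu P_\lambda(f_{\hat\jmath}+2\eps)$. By $D_\mu\preceq I/8$ and Lemma~\ref{conc}, $|T|\le\hat Q/4+\Theta$. By \eqref{sand}, $-\Theta\le\min_jG^j_\mu\le\frac54\mu U^2+\Theta$. For admissible $\mu$ we obtain
\begin{equation}\label{zb}
\tfrac12\hat Q-\tfrac54\mu U^2-3\Theta-\iota\phi_\mu\le Z_\mu\le\tfrac32\hat Q+3\Theta+\iota\phi_\mu .
\end{equation}

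(i) If $\Delta\ge\Delta^*$, then $\iota U^2/\Delta^2\le\Theta$, so $\lambda U^2\le32+\Theta\le2\Theta$. By \eqref{qhat}, $\hat Q\le6\Theta$, and \eqref{zb} excludes \eqref{alarm}. By \eqref{sand}, $F_\lambda^{j^*}-F_\lambda^{\hat\jmath}\le\frac92\Theta$, so $j^*$ is never removed.

(ii) We claim that
\begin{equation}\label{allmu}
\hat Q\lesssim\Theta+\mu U^2+\iota\phi_\mu\qquad\text{for every real }\mu\ge8,
\end{equation}
with $\phi_\mu$ given by the same formula. For admissible $\mu$ this follows from \eqref{zb} and the absence of an alarm. For any other $\mu\in\{8,16,\dots\}$ we have $\lambda U^2\le\mu U^2+4\phi_\mu$, so it follows from \eqref{qhat}. Rounding a real $\mu$ down to this grid increases $\phi_\mu$ by a factor of at most $\sqrt2$. This proves \eqref{allmu}.

Taking $\mu=8$ gives $\hat Q\lesssim\Theta+\iota\sqrt d$. Taking $\mu=\max\{8,(N/U^4)^{1/3}\}$, or $\mu\to\infty$ if $U=0$, gives $\hat Q\lesssim\Theta+\iota(NU^2)^{1/3}$. Finally, a retained $j$ has $G^j_\lambda\le G_\lambda^{\hat\jmath}+5\Theta$, so $Q^j_\lambda\lesssim\hat Q+\Theta$ by \eqref{sand}.\qed
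\end{proof}

\begin{lemma}\label{epoch}
The expected regret of an epoch with accuracy $\Delta$ is at most a universal constant times each of
\begin{align}
&\iota^2n\Delta+\iota^3K\sqrt d/\Delta,\label{e1}\\
&\iota^2n\Delta+\iota^3\big(K/\Delta+K^{3/4}\sqrt{nU/\Delta}\big),\label{e2}\\
&\iota n\Delta+Un\qquad\text{(when $M=1$)}.\label{e3}
\end{align}
\end{lemma}
\begin{proof}
We use throughout that $\tau_h\ge n\Delta\ge1$.

\emph{Step 1: regret in terms of bias.} Fix a round $t$. Put $g(a)=x_{t,a}^\top\theta^*$, $m_l=\max_{a\in S_l}g(a)$ and $\beta_{t,l}=\max_{a\in S_l}|x_{t,a}^\top\bar b_l|$. On $\mathcal E$, level $l\ge1$ estimates the difference between any two arms of $S_l$ with error at most
\[
2\beta_{t,l}+\Delta\le2\beta_{t,l}+\tau_l/2\le\tau_l+2\beta_{t,l}^2/\tau_l .
\]
If a best arm of $S_l$ is removed in \eqref{sets}, then the estimated best arm, which is kept, exceeds it by more than $\tau_l$ in estimated value. So $m_l-m_{l-1}\le2\beta_{t,l}^2/\tau_l$ in all cases. Likewise, every $a\in S_{l-1}$ has $m_l-g(a)\le2\tau_l+2\beta_{t,l}^2/\tau_l$. Summing over levels gives
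\[
m_h-g(a)\le2\tau_l+2\sum_{k=l}^h\beta_{t,k}^2/\tau_k\qquad(a\in S_{l-1}).
\]
This also holds for $l=h+1$, because gaps are at most $2$. Fix $l_0\in\{1,\dots,h\}$ and apply it to $a_t$ with $l=\max\{l_t+1,l_0\}$. We have $\E\,\tau_{l_t+1}\lesssim\iota\Delta$, and the complement of $\mathcal E$ contributes at most $2$. The expected regret of the epoch is therefore
\begin{equation}\label{dec}
\lesssim\iota n\Delta+n\tau_{l_0}+\sum_{l=l_0}^h\frac1{\tau_l}\,\E\sum_{t\in\text{epoch}}\beta_{t,l}^2 .
\end{equation}

\emph{Step 2: bias on the sampled arms.} Fix a level $l$ and number its observations in the real epoch by $i$. Let $J_i$ be the retained set just before observation $i$. By convexity,
\[
Y_l:=\sum_i(x_i^\top\bar b_{i-1})^2\le\sum_j\ \sum_{i:\,j\in J_i}\frac{(x_i^\top b^j_{i-1})^2}{|J_i|}.
\]
Let $i_j$ be the last $i$ with $j\in J_i$, and sort the sources by decreasing $i_j$. If $j$ has position $k$, then $|J_i|\ge k$ for all $i\le i_j$. By Lemma~\ref{bias}, its inner sum is at most $(2Q^j_\lambda+4)/k$, with $Q_\lambda^j$ evaluated after $i_j-1$ observations. At that point either the level had no data and $Q^j_\lambda=0$, or Lemma~\ref{test}(ii) applies on $\mathcal E$.

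The number of observations of level $l$ has mean at most $n2^{-l}$, and $Y_l\le4n$ always. Jensen's inequality and $\sum_{k\le M}1/k\le\iota$ now give
\[
\E\,Y_l\lesssim\iota\Theta+\iota^2\min\{\sqrt d,(n2^{-l}U^2)^{1/3}\}.
\]

\emph{Step 3: bias on all arms.} The history before round $t$ determines $S_l$, $\bar b_l$ and whether the epoch is still running. Given this history, each arm of $S_l$ is played at level $l$ with probability at least $2^{-l}/K$. Hence $\E\sum_{t\in\text{epoch}}\beta_{t,l}^2\le2^lK\,\E\,Y_l$. Substituting into \eqref{dec} and using $h\le\iota$, the expected regret is
\begin{equation}\label{master}
\lesssim\iota^2n\Delta+n\tau_{l_0}+\frac{\iota^3K}{\Delta}\Big(1+\min\{\sqrt d,(n2^{-l_0}U^2)^{1/3}\}\Big).
\end{equation}

\emph{Step 4: choice of $l_0$.} Taking $l_0=1$ gives \eqref{e1}, and also \eqref{e2} when $U=0$. For $U>0$, put $\tau=K^{3/4}\sqrt{U/(n\Delta)}$. If $\tau>1$, then \eqref{e2} follows from the trivial bound $2n$. Otherwise take the least $l_0\ge1$ with $\tau_{l_0}\ge\tau$. Then $\tau_{l_0}\le2\Delta+2\tau$ and $2^{-l_0}\le\Delta/\tau$. Since $(K/\Delta)(nU^2\Delta/\tau)^{1/3}=n\tau$, \eqref{master} gives \eqref{e2}.

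If $M=1$, then $\beta_{t,l}\le U$, so the sum in \eqref{dec} is at most $2nU^2/\tau_{l_0}$. The least $l_0\ge1$ with $\tau_{l_0}\ge U/2$ gives \eqref{e3}.\qed
\end{proof}

\begin{proof}[of Theorems \ref{main} and \ref{many}]
Every epoch that is run has $B\le n\Delta\le R_T(n)/\iota^3$, and $\Delta$ doubles between epochs. Summing \eqref{e1} therefore gives $CR_T(n)/\iota+C\iota^3Kn\sqrt d/B$. The target-only policy adds at most $R_T(n)$. This proves \eqref{up2}.

Let $\bar\Delta$ be the first value in $B/n,2B/n,\dots$ with $\bar\Delta\ge\Delta^*$, so that $n\bar\Delta\le B+2n\Delta^*$. By Lemma~\ref{test}(i), the algorithm moves beyond $\bar\Delta$ with probability at most $1/n$, which contributes at most $2$ to the regret. If it starts the target-only policy at some $\Delta\le\bar\Delta$, then $R_T(n)<\iota^3n\bar\Delta$. Summing \eqref{e2} over $\Delta\le\bar\Delta$ thus gives
\[
R(n)\lesssim\iota^3\big(B+n\Delta^*+Kn/B+K^{3/4}n\sqrt{U/B}\big).
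\]
As $B\le K\sqrt n$, we have $n\Delta^*\le(\iota KU^2n^3)^{1/4}\le\iota^{1/4}K^{3/4}n\sqrt{U/B}$. This proves \eqref{up3}.

Let $M=1$. There are $O(\iota)$ values $\Delta\le\bar\Delta$, and $\Delta^*\le U$. The same argument with \eqref{e3} gives $R(n)\lesssim\iota^3(B+Un)$, which proves \eqref{up1} when $U\le K^{3/4}\sqrt{U/B}$. In the other case $U>K/B$, so $K/B\le\sqrt{KU/B}$ and \eqref{up1} follows from \eqref{up3}.

Substituting $B=K\sqrt n$ in \eqref{up2} and \eqref{up3} gives \eqref{free}.\qed
\end{proof}

\section{Proof of Theorem \ref{lower}}
\begin{proof}[of part (a)]
Set
\[
m=\max\Big\{1,\min\big\{\lfloor U\sqrt{n/K}\rfloor,\lfloor(d-1)/K\rfloor\big\}\Big\},\qquad \gamma=\min\Big\{\frac U{\sqrt m},\frac12\sqrt{\frac{Km}n}\Big\}.
\]
Take orthonormal vectors $e_{i,a}$, for $i\le m$ and $a\le K$, orthogonal to $\theta_S$. Block $i$ lasts $T=\lfloor n/m\rfloor$ rounds and offers $e_{i,1},\dots,e_{i,K}$. Any remaining rounds have zero contexts. Let $\theta^*=\theta_S+\gamma\sum_ie_{i,a_i^*}$ with independent uniform indices $a_i^*$. Then $\|\theta^*-\theta_S\|\le U$.

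Fix a block $i$ and the indices of the other blocks. Let $n_a$ be the expected number of pulls of arm $a$ in this block when the $i$-th term is deleted from $\theta^*$. By Pinsker's inequality, when $a_i^*=a$ the expected number is at most $n_a+T\gamma\sqrt{n_a}/2$. The average over $a$ is at most $T/K+T\gamma\sqrt{T/K}/2\le3T/4$. The average total regret is thus at least $m\gamma T/4\ge\gamma n/8$.

If $U^2n<K$, then $m=1$ and $\gamma\ge U/2$. Otherwise $\gamma=\frac12\sqrt{Km/n}$ and $Km\ge\frac12\min\{U\sqrt{Kn},d-1\}$. Both cases give (a).\qed
\end{proof}

\begin{proof}[of parts (b) and (c)]
Write $\cR$ for $\cR_{\rm ob}$ in (b) and for $\cR_{\rm ad}$ in (c). Let $\Gamma=\log(2n)$ and $c_1=10^{-4}$. For an integer $2\le p\le d/K$, put $q=\sqrt{p/\Gamma}$ in (b) and $q=p$ in (c). Define
\[
s=\frac{c_1}{1600}\min\Big\{\frac U{\sqrt p},\frac{Kq}B\Big\},\qquad N=\frac{1600\,\cR(0)}{sK}.
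\]
Then
\begin{equation}\label{small}
ps^2\le U^2/20,\qquad Ns^2\le c_1q\le c_1p,\qquad Ns^4\le c_1 .
\end{equation}
We show that $\cR(U)\ge csn$. If $N>n/20$, this follows from $\cR(U)\ge\cR(0)$. Assume $N\le n/20$.

\emph{Step 1: the instances.} Take mutually orthogonal $p$-dimensional subspaces $E_2,\dots,E_K$, all orthogonal to $\theta_S$. Set $x_{t,1}=0$. For $a\ge2$ set $x_{t,a}=(u_{t,a}-s\theta_S)/2$, where $u_{t,a}$ is a unit vector in $E_a$. Under $\theta_S$, every arm $a\ge2$ has mean $-s/8$.

Let $y_t=r_t+s/8$. Summing over the pulls of arm $a$ before round $t$, define on $E_a$
\[
A_{t,a}=s^{-2}I+\tfrac14\sum_iu_{i,a}u_{i,a}^\top,\qquad w_{t,a}=\tfrac12A_{t,a}^{-1}\sum_iy_iu_{i,a}.
\]
In (b), draw all $u_{t,a}$ in advance, independently and uniformly from $\{\pm p^{-1/2}\}^p$ in an orthonormal basis of $E_a$. In (c), let $u_{t,a}$ minimize $u^\top A_{t,a}u$ among the unit vectors of $E_a$ orthogonal to $w_{t,a}$. This rule uses only the observed history.

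Let $\Prob_0$ be the law of the interaction under $\theta_S$, and let $N_a$ count the pulls of arm $a$. Some $a\ge2$ has $\E_0N_a\le8\cR(0)/(s(K-1))\le N/100$, so $\Prob_0(N_a>N)\le0.01$. Fix this $a$ and drop it from the subscripts of $u,A,w$.

Let $\Prob$ be the law obtained by drawing $v\sim\mathcal N(0,s^2I)$ on $E_a$ and setting $\theta^*=\theta_S+v$. Under $\Prob$, the posterior of $v$ before round $t$ is $\mathcal N(w_t,A_t^{-1})$.

\emph{Step 2: the two laws are close.} Stop the interaction when the policy selects $a$ for the $(\lfloor N\rfloor+1)$-th time, before that reward is revealed, or else at the horizon. The stopped history determines the event $\{N_a>N\}$. The conditional laws under $\Prob_0$ and $\Prob$ differ only at the rewards of arm $a$. There $y_t$ is $\mathcal N(0,1)$ under $\Prob_0$ and $\mathcal N(u_t^\top w_t/2,1+\zeta_t)$ under $\Prob$, with $\zeta_t=u_t^\top A_t^{-1}u_t/4\le s^2/4$.

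For $\zeta\ge0$ we have $\KL(\mathcal N(0,1)\|\mathcal N(b,1+\zeta))\le(b^2+\zeta^2)/2$. By the chain rule, the stopped laws satisfy
\[
\KL(\Prob_0\|\Prob)\le\frac{Ns^4}{32}+\frac18\,\E_0\sum(u_t^\top w_t)^2,
\]
where the sum runs over the at most $N$ revealed pulls of $a$. In (c) this sum is zero.

In (b), freeze $w_t$ at the stopping time and let $W=\max_t\|w_t\|^2$. Under $\Prob_0$, the stopped sum $\sum_iy_iu_i$ is a martingale with second moment at most $N$. Since $\|A_t^{-1}\|_{\rm op}\le s^2$, Doob's inequality gives $\E_0W\le Ns^4$. The vector $u_t$ is independent of $w_t$, so Hoeffding's inequality gives $\Prob_0\big((u_t^\top w_t)^2>z\|w_t\|^2/p\mid w_t\big)\le2e^{-z/2}$. Integrating over $z\ge2\Gamma$,
\[
\E_0\big((u_t^\top w_t)^2-2\Gamma\|w_t\|^2/p\big)_+\le\E_0W/n .
\]
Hence $\E_0\sum(u_t^\top w_t)^2\le(2\Gamma N/p+1)Ns^4\le2c_1^2+c_1$ by \eqref{small}.

In both cases the divergence is at most $2c_1$. Pinsker's inequality gives $\Prob(N_a>N)\le0.02$.

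\emph{Step 3: regret.} Let $H_t=\{u_t^\top v\ge s/2\}$. On $H_t$, arm $a$ has mean at least $s/8$, and all other arms have mean at most zero.

In (b), $u_t^\top v\sim\mathcal N(0,s^2)$, so $\Prob(H_t)\ge0.3$. In (c), suppose $a$ has been pulled at most $N$ times before round $t$. The minimization defining $u_t$ is over a subspace of dimension at least $p-1$, so
\[
u_t^\top A_tu_t\le s^{-2}+\frac N{4(p-1)}\le2s^{-2}.
\]
Given the history, $u_t^\top v$ is then a centered Gaussian with variance $u_t^\top A_t^{-1}u_t\ge s^2/2$, and $H_t$ has conditional probability at least $0.23$. Thus $\Prob(H_t)\ge0.23\cdot0.98\ge0.22$.

By Markov's inequality and \eqref{small}, $\Prob(\|v\|>U)\le0.05$. Also $\E N_a\le N+0.02n\le0.07n$. Therefore
\[
\cR(U)\ge\frac s8\sum_{t=1}^n\Prob(H_t,\ \|v\|\le U,\ a_t\ne a)\ge\frac{sn}8(0.22-0.05-0.07)=\frac{sn}{80}.
\]

\emph{Step 4: choice of $p$.} Let $p^*$ be the real value of $p$ at which the two terms defining $s$ agree. Take $p=\lfloor p^*\rfloor$, clipped to $[2,\lfloor d/K\rfloor]$.
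\begin{itemize}
\item If $p^*<2$, then $s$ is of order $U$.
\item If $p^*>\lfloor d/K\rfloor$, then $s$ is of order $\sqrt{Kd/\Gamma}/B$ in (b) and $d/B$ in (c).
\item Otherwise $s$ is of order $\Gamma^{-1/4}\sqrt{KU/B}$ in (b) and $(KU^2/B)^{1/3}$ in (c).
\end{itemize}
Each case gives the stated bound.\qed
\end{proof}

\section{Proof of Theorem \ref{adapt}}
\begin{proof}
Since $\psi(z)\psi(-z)=1+z^4/4\ge1$, we have $\log\psi(z)\ge-z-z^2/2$. Let $\Phi=\int\prod_t\psi(\eta\hat\ell_t(a_t(\vartheta)))\,\pi_1(d\vartheta)$, and let $\rho$ be any fixed distribution on experts. Telescoping with $\log x\le x-1$, and the variational formula for relative entropy, give respectively
\begin{align*}
\log\Phi&\le-\eta\sum_t\sum_ap_t(a)\big(\hat\ell_t-\tfrac\eta2\hat\ell_t^2\big)(a),\\
\log\Phi&\ge-\KL(\rho\|\pi_1)-\eta\sum_t\int\big(\hat\ell_t+\tfrac\eta2\hat\ell_t^2\big)(a_t(\vartheta))\,\rho(d\vartheta).
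\end{align*}
Put $\ell_t(a)=2-x_{t,a}^\top\theta^*\in[1,3]$. The conditional second moment of $2-r_t$ is at most $10$. Let $\E_t$ condition on the history and the current contexts. Then
\begin{align*}
\E_t\big(\hat\ell_t+\tfrac\eta2\hat\ell_t^2\big)(a)&\le\ell_t(a)-\frac{5\eta\,\ell_t(a)}{p_t(a)+5\eta}+\frac{5\eta}{p_t(a)+5\eta}\le\ell_t(a),\\
\E_t\sum_ap_t(a)\big(\hat\ell_t-\tfrac\eta2\hat\ell_t^2\big)(a)&\ge\sum_ap_t(a)\ell_t(a)-15\eta K-5\eta K .
\end{align*}
Expert $\vartheta$ has regret at most $2\max_a|x_{t,a}^\top(\vartheta-\theta^*)|$ in round $t$. Consequently
\[
R(n)\le20B+\frac{Kn}B\KL(\rho\|\pi_1)+2\,\E\sum_t\int\max_a|x_{t,a}^\top(\vartheta-\theta^*)|\,\rho(d\vartheta).
\]
For $\rho=\mathcal N(\theta^*,s^2I)$, each integral is at most $s\sqrt{2\log(2K)}$, whatever the contexts are. If $\pi'$ is a component of $\pi_1$ with weight $w$, then $\KL(\rho\|\pi_1)\le\KL(\rho\|\pi')+\log(1/w)$. We make three choices of $\rho$.

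First, $\rho=\delta_{\theta_{j^*}}$ has divergence at most $\log M+2\alpha$. Hence
\[
R(n)\le22B+(Kn/B)\log M+2Un.
\]

Second, $\rho=\mathcal N(\theta^*,s^2I)$ with $s\in\mathcal S$ has divergence at most $\iota+U^2/(2s^2)$. Let $s^*=(KU^2/B)^{1/3}$. If $s^*\le1$, choose $s$ within a factor of two of $\max\{s^*,1/n\}$. This gives $R(n)\lesssim\iota(B+Kn/B+ns^*)$, a bound that is trivial if $s^*>1$. It is needed only when $s^*<U$, and then $K/B\le s^*$.

Third, compare $\rho=\mathcal N(\theta^*,n^{-2}I)$ with the component $\mathcal N(\theta_{j^*},I)$. The divergence is at most $\iota+2+d\log n$, so $R(n)\lesssim\iota(B+Knd/B)$.

The least of the three bounds proves the theorem.\qed
\end{proof}

\end{document}
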